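\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{How Many Labels Does Local Clustering Need?\\
Sharp Query Thresholds above the Kesten--Stigum Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A local clustering method should extract a cluster from a few labeled seeds while
reading little more than the cluster itself. We determine when this is possible for a
cluster of size $s=n/k$, with $k$ a power of $n$, planted in a sparse block model with
degree $d$ and second eigenvalue $\lambda$. Define $\kappa$ by $d\lambda^\kappa=1$, so
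that $\kappa=2$ is the Kesten--Stigum bound. For $2\le\kappa<3$ we prove that
$s^{1+o(1)}$ queries suffice if and only if the label rate is at least
$k^{-\kappa(\kappa-1)/2+o(1)}$. For a single seed this gives the exact threshold for all
cluster sizes up to $n^{3/4}$. Beyond size $\sqrt n$ the threshold lies strictly above
the Kesten--Stigum bound. In an explicit range of parameters we also find the exact
exponent of the query complexity, which has three phases. The algorithms grow the seed
set by testing overlaps between neighborhoods. The matching lower bound holds for all
adaptive algorithms, whatever their running time.
\end{abstract}

\section{Introduction}

A user of a large network often wants just one of its clusters and can name only a few
members. Local clustering serves this need by exploring the graph outward from these
seeds. The classical methods use diffusion \cite{ST,ACL}. They recover a cluster in time
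nearly linear in its volume when a random walk mixes inside the cluster before it
escapes \cite{ZLM,OZ}. Compressive sensing methods \cite{LM,SLL} follow the diffusion
with a sparse regression on the graph Laplacian.

In practice such methods deteriorate when labels are scarce. Shen and Kang \cite{SK}
therefore let the algorithm produce its own labels: it explores around a candidate
vertex, and accepts the candidate as a seed if the explored region overlaps that of the
current seeds. Their analysis assumes boundedly many clusters and vanishing noise, and
they relate their block model experiments to the Kesten--Stigum bound. Their work
suggests two questions. What does it cost to produce new labels when a constant fraction
of the edges are noise? How many labels must be given for this cost to stay local?

The theory of block models does not answer these questions, because it does not charge
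for reading the graph. There the Kesten--Stigum bound $d\lambda^2=1$ marks the onset of
efficient recovery \cite{DKMZ,Mas,MNS}. With $n^\chi\gg\sqrt n$ communities its role
passes to $d\lambda^{1/\chi}$ \cite{CMSW,CGV}. The effect of labels is studied in
\cite{KMS,CLM}, seed expansion by PageRank in \cite{KUK}, and recovery of the whole
partition from noisy queries in \cite{BMOT}. The closest work on query cost concerns
sublinear algorithms, starting with the birthday arguments of \cite{GR}. For clusters
of small conductance $\phi$, co-membership can be decided with an exponent that tends to
$1/2$ as $\phi\to0$ \cite{GKLMS,KKW,KK}, and an exponent $1/2+\Omega(\phi)$ is necessary
\cite{CKKMP}. These results do not determine the exponent, or locate the point at which
local clustering becomes impossible.

In this paper we study both questions for one cluster of size $s=n/k$ in a background
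of equal degree. The answers depend on the number $\kappa$ with $d\lambda^\kappa=1$,
which grows as the cluster becomes cleaner. Our contributions are the following.

\begin{enumerate}
\item We show that for $2\le\kappa<3$ the critical label rate for recovery with
$s^{1+o(1)}$ queries is $k^{-\kappa(\kappa-1)/2}$. With one seed and $s=n^\alpha$,
$\alpha\le3/4$, such recovery is possible if and only if
\begin{equation}\label{eq:curve}
\kappa\ \ge\ \max\Big\{2,\ \frac12+\frac12\sqrt{\frac{1+7\alpha}{1-\alpha}}\Big\}.
\end{equation}
The threshold thus moves from $d\lambda^2=1$ at $s=\sqrt n$ to $d\lambda^3=1$ at
$s=n^{3/4}$. For $\alpha>3/4$ we only locate it between $\kappa=3$ and $\kappa=4\alpha$.

\item We find the exact exponent of the cost of producing new labels, and of recovering
the cluster, in an explicit range of parameters (Theorem~\ref{thm:exact}). An overlap
test is optimal in two of its three phases. In the third, an exhaustive search uses
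fewer queries, and it can also run without seeds.

\item We give a method for proving lower bounds against adaptive algorithms that make
far more than $\sqrt n$ queries. Such algorithms see many cycles, both accidental and
planted, and can steer by them. This is the difficulty that separates large clusters
from small ones.
\end{enumerate}

Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:semi} and~\ref{sec:unsup}
describe the algorithms with and without seeds. Section~\ref{sec:lower} states the lower
bound and the thresholds, and Section~\ref{sec:concl} discusses what is left open. The
proofs are in the appendices.

\section{Preliminaries and Model Assumptions}\label{sec:prelim}

Fix constants $a>1$ and $b>0$, and put
\[
d=a+b,\qquad \lambda=\frac ad,\qquad \kappa=\frac{\log d}{\log(1/\lambda)}>1,\qquad
\gamma=\frac{\log a}{\log d}=1-\frac1\kappa .
\]

\begin{assumption}\label{as:graph}
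The cluster $C$ is a uniformly random subset of $V=\{1,\dots,n\}$ of size $s=n/k$. Given
$C$, the numbers of edges of $G$ on the unordered pairs $\{u,v\}$, with $u=v$ allowed,
are independent Poisson variables with means
\[
\pi(u,v)=\frac bn+\frac as\,\one[u,v\in C]+\frac a{n-s}\,\one[u,v\notin C].
\]
\end{assumption}

\begin{assumption}\label{as:seeds}
There are $m\ge1$ seeds, drawn independently and uniformly from $C$. As $n\to\infty$, we
have $s=n^{\alpha+o(1)}$ and label rate $m/s=k^{-\tau+o(1)}$, for constants $0<\alpha<1$
and $\tau>0$.
\end{assumption}

\begin{assumption}\label{as:query}
An algorithm knows the seeds and $n,s,a,b$. A query names any vertex and returns its
neighbors with multiplicity. Queries may be adaptive and randomized.
\end{assumption}

Assumption~\ref{as:graph} is the Poisson form of the asymmetric block model of
\cite{CLM}. Every degree is Poisson with mean $d$, a loop counting once, so degrees
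reveal nothing about $C$. A fraction $1-\lambda+o(1)$ of the edge ends in $C$ lead out
of it. In Assumption~\ref{as:seeds}, one seed corresponds to $\tau=\alpha/(1-\alpha)$.
All statements below are made under these assumptions.

Since $G$ has isolated vertices, all of $C$ cannot be found. We aim for the $2$-core of
$G[C]$, its largest subgraph of minimum degree at least two. With high probability this
has $\Theta(s)$ vertices \cite{Pit}.

\begin{definition}
An output \emph{recovers} $C$ if it contains $o(s)$ vertices outside $C$ and misses
$o(s)$ vertices of the $2$-core of $G[C]$. It \emph{enlarges the seed set} if, for some
constant $c>0$, it has at least $mn^{c}$ vertices and at least half of them lie in $C$.
\end{definition}

With high probability, recovery implies enlargement. Let $\zeta$ be the survival
probability of a Galton--Watson process with Poisson$(a)$ offspring. We say \emph{with
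good probability} to mean with probability at least $1-(1-\zeta)^m-o(1)$. This is the
chance that some seed lies in the giant component of $G[C]$.

\section{Semi-supervised Local Clustering}\label{sec:semi}

We first explain the scales informally. A ball of $y$ vertices around a member of $C$
contains about $y^\gamma$ more members than a random set would. Suppose we have $z$
seeds, and count the edges between their balls and the ball of a candidate. About
$zy^2/n$ edges occur by accident, and about $zy^{2\gamma}/s$ more occur if the candidate
is in $C$. The excess is visible when it is larger than both $1$ and $\sqrt{zy^2/n}$.
With some slack, these conditions read
\begin{equation}\label{eq:test}
zy^{2\gamma}\ge n^{10\delta}s,\qquad zy^{4\gamma-2}\ge n^{10\delta}s/k .
\end{equation}

Given $\varepsilon>0$, we choose a small constant $\nu>0$ and then a much smaller
constant $\delta>0$, and set $\rho=\lfloor\delta\log_d n\rfloor$. The procedure has the
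following steps. The acceptance of candidates by overlap follows \cite{SK}. The use of
held-out edges to compare neighborhoods is due to Abbe and Sandon \cite{AS}.

\begin{enumerate}
\item When an edge is first seen, give it a random color. Each of the colors
$1,\dots,T$ has probability $\eta=\log^{-2}n$, where $T$ is a large constant. The other
edges have color $0$ and form the graph $G_0$. Let $S_r(v)$ be the set of vertices at
distance exactly $r$ from $v$ in $G_0$, and $S_r(\Gamma)=\bigcup_{v\in\Gamma}S_r(v)$.

\item To draw a \emph{sample} from a set $B$, take an unused color and orient its edges
at random, keeping each loop with probability $1/2$. List the heads of the edges whose
tails lie in $B$.

\item Starting from $B=S_\rho(\text{seeds})$, repeatedly test one sample against
another and expand around the accepted vertices. When $B$ is almost as large as $C$,
output the short paths between the points of a last sample.
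\end{enumerate}

\begin{algorithm}[h]
\caption{Growth by overlap}\label{alg:grow}
\begin{algorithmic}[1]
\REQUIRE a set $B\subset V$
\WHILE{$|B|<sn^{-\nu}$}
\STATE $z\leftarrow|B|$; $r\leftarrow$ the least positive multiple of $\rho$ for which
$y=d^r$ satisfies \eqref{eq:test}
\STATE draw two samples $P,P'$ from $B$; $f(w)\leftarrow\#\{g\in P:w\in S_r(g)\}$
\STATE with $e(u,w)$ the number of edges $uw$ of an unused color, compute for $x\in P'$
\[
\mathrm{sc}(x)=\textstyle\sum_{u\in S_r(x)}\sum_{w}f(w)\big(e(u,w)-\eta d/n\big)
\]
\STATE $\Gamma\leftarrow\{x\in P':\mathrm{sc}(x)\ge n^{-2\delta}za^{2r}/s\}$;
$B\leftarrow S_\rho(\Gamma)$
\ENDWHILE
\STATE draw a sample $P$ from $B$; $h\leftarrow\lceil3\nu\log_an\rceil$
\RETURN the vertices on paths in $G_0$ of length at most $2h$ that join distinct
vertices of $P$
\end{algorithmic}
\end{algorithm}

For $z=m$, the least solution of \eqref{eq:test} is about $y=k^{F(\tau)}$, where
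\[
F(\tau)=\frac{\kappa\tau}{2(\kappa-1)}\quad(\tau\le\kappa-1),\qquad
F(\tau)=\frac{\kappa(\tau-1)}{2(\kappa-2)}\quad(\tau\ge\kappa-1,\ \kappa>2).
\]
For one seed and $k=n^\chi$, the inequality $\tau<\kappa-1$ says that
$d\lambda^{1/\chi}>1$, which is the quantity identified in \cite{CMSW}.

When $\tau>\kappa-1$, accidental edges outnumber informative ones in the early rounds.
These rounds can be skipped. We take a large, diluted sample that already contains
$sk^{1-\kappa}$ members, and search all of its subsets for them, as in the scan test of
\cite{ACV}. Put
\[
z_*=\lceil sk^{1-\kappa}n^{3\nu}\rceil,\qquad
r_*=\lfloor\log_d(k^{\kappa/2}n^{-\nu})\rfloor,\qquad r_0=\lceil\log_a(z_*/m)\rceil .
\]

\begin{algorithm}[h]
\caption{Scan, then grow}\label{alg:scan}
\begin{algorithmic}[1]
\REQUIRE a list $P$ of vertices
\STATE among all $\Gamma\subset P$ with $|\Gamma|\le z_*$, choose one for which
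$S_{r_*}(\Gamma)$ spans the most edges of an unused color
\STATE run Algorithm~\ref{alg:grow} on $B=S_\rho(\Gamma)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:semi}
Let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] Suppose that $\tau<\kappa-1$, or that $\kappa>2$ and $F(\tau)<\tau+1$. With
good probability, Algorithm~\ref{alg:grow} run on $S_\rho(\text{seeds})$ enlarges the
seed set in time $n^\varepsilon mk^{F(\tau)}$, and recovers $C$ in time
$n^\varepsilon\max\{s,mk^{F(\tau)}\}$.
\item[(b)] Suppose that $\kappa-1\le\tau<2(\kappa-1)$. Algorithm~\ref{alg:scan} run on a
sample from $S_{r_0}(\text{seeds})$ has the same guarantees, with queries in place of
time and with $F(\tau)$ replaced by $\frac{\kappa\tau}{\kappa-1}-\frac\kappa2$.
\end{enumerate}
\end{theorem}

In both parts, the enlarged seed set is the set $\Gamma$ from the first round of
Algorithm~\ref{alg:grow}. Part (b) has the smaller exponent when $\kappa<3$ and
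$\tau>\kappa-1$, but its running time is exponential in $z_*$.

\section{Unsupervised Local Clustering}\label{sec:unsup}

The scan does not care where its input comes from. Without seeds, we give it a
Poisson$(kz_*)$ number of independent uniformly random vertices.

\begin{theorem}\label{thm:unsup}
Let $\varepsilon>0$ and suppose that $\alpha/(1-\alpha)\ge\kappa-1$. On this input,
Algorithm~\ref{alg:scan} recovers $C$ with probability $1-o(1)$, using at most
$n^\varepsilon s\max\{1,k^{2-\kappa/2}\}$ queries.
\end{theorem}

For $\kappa>2$ this is polynomially fewer than $n$ queries. For $\kappa\ge4$ it is nearly
linear in $s$, although no label is used.

\section{The Lower Bound and the Thresholds}\label{sec:lower}

The three phases are described by the exponent
\[
E(\tau)=
\begin{cases}
\dfrac{\kappa\tau}{2(\kappa-1)}, & \tau\le\kappa-1,\\[2.5mm]
\dfrac{\kappa\tau}{\kappa-1}-\dfrac\kappa2, & \tau\ge\kappa-1,\ \kappa\le3,\\[2.5mm]
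\dfrac{\kappa(\tau-1)}{2(\kappa-2)}, & \tau\ge\kappa-1,\ \kappa\ge3.
\end{cases}
\]
The next theorem is the main result of the paper.

\begin{theorem}\label{thm:lower}
Let $\varepsilon>0$. For any algorithm that makes at most
$n^{-\varepsilon}mk^{\min\{E(\tau),\kappa\}}$ queries, the probability that it outputs at
least $mn^\varepsilon$ vertices, at least half of them in $C$, is $o(1)$.
\end{theorem}

The idea of the proof is as follows. A vertex at depth $i$ below a seed is tied to that
seed with prior probability $\lambda^i$, and there are about $d^i$ such vertices. These
probabilities are therefore summable in $\ell^p$ for every $p>\kappa$. If the posterior
probabilities obey a similar bound, then H\"older's inequality limits the number of
members in \emph{any} set the algorithm may choose. To keep such a bound, we use a
potential that holds a reserve for every set of pairs of vertices not yet compared. When
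a pair is compared, its reserve pays for the information revealed. This is an adaptive
version of the tensorization of two-point inequalities \cite{Bon}, in the spirit of the
martingale inequalities of \cite{Bur}. The potential also contains a damping factor that
grows with the number of pairs. That factor is what produces the exact exponent for
$\kappa\ge3$.

\begin{theorem}\label{thm:exact}
Suppose that $E(\tau)<\kappa$, or equivalently that
$\tau<\max\{\frac32(\kappa-1),\,2\kappa-3\}$. Up to factors $n^{o(1)}$, the number of
queries that is necessary and sufficient to succeed with good probability is
\[
mk^{E(\tau)}\ \text{ for enlarging the seed set},\qquad
\max\{s,mk^{E(\tau)}\}\ \text{ for recovering }C.
\]
If $\tau<\kappa-1$ or $\kappa\ge3$, the same holds for the running time.
\end{theorem}

\begin{proof}
If $\tau<\kappa-1$ or $\kappa\ge3$, then $E=F$, and $F(\tau)<\tau+1$ in the stated range.
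So Theorem~\ref{thm:semi}(a) applies. Otherwise Theorem~\ref{thm:semi}(b) applies.
Theorem~\ref{thm:lower} gives the lower bound $mk^{E(\tau)}n^{-o(1)}$. Finally, recovery
needs $s^{1-o(1)}$ queries. Indeed, an algorithm with polynomially fewer queries sees
$o(s)$ vertices, and by symmetry each unseen vertex is in $C$ with conditional
probability $O(1/k)$.
\end{proof}

We say that \emph{local recovery is possible} if, for every $\varepsilon>0$, some
algorithm recovers $C$ with good probability from $s^{1+\varepsilon}$ queries. We say
that it is \emph{impossible} if, for some $\varepsilon>0$, every algorithm with
$s^{1+\varepsilon}$ queries succeeds with probability $o(1)$.

\begin{corollary}\label{cor}
For every cluster size exponent $0<\alpha<1$, the following hold.
\begin{enumerate}
\item[(a)] If $\kappa<2$, local recovery is impossible.
\item[(b)] If $2\le\kappa<3$, it is possible when $\tau\le\kappa(\kappa-1)/2$ and
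impossible otherwise.
\item[(c)] If $\kappa\ge3$ and $\tau(4-\kappa)\le\kappa$, it is possible, even in time
$s^{1+\varepsilon}$.
\end{enumerate}
In particular, with one seed and $\alpha\le3/4$, it is possible exactly when
\eqref{eq:curve} holds. With one seed and $\alpha>3/4$, it is impossible for $\kappa<3$
and possible for $\kappa\ge4\alpha$.
\end{corollary}

\begin{proof}
We have $s=mk^{\tau+o(1)}$. In the positive cases of (b) and (c) we have
$E(\tau)\le\tau$, and Theorem~\ref{thm:semi} applies. For the negative cases, give the
algorithm more seeds, so that $\tau$ drops to some $\tau'$. Choose
$0<\tau'<\min\{\tau,\kappa-1\}$ in (a), and
$\kappa(\kappa-1)/2<\tau'<\min\{\tau,\kappa\}$ in (b). The latter choice is possible
because $\kappa<3$. In both cases $\min\{E(\tau'),\kappa\}>\tau'$, and
Theorem~\ref{thm:lower} applies. For one seed, substitute $\tau=\alpha/(1-\alpha)$.
\end{proof}

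For example, a cluster of size $n^{2/3}$ can be recovered locally from one seed exactly
when $\kappa\ge(1+\sqrt{17})/2\approx2.56$.

\section{Conclusion and Discussion}\label{sec:concl}

{\bf Conclusion.} Above the Kesten--Stigum bound there is a region in which a cluster
can be found, but not locally. We have determined the number of labels at which this
region ends whenever $d\lambda^3<1$, and the exact single-seed threshold for all clusters
of size up to $n^{3/4}$. In the range of Theorem~\ref{thm:exact}, growing the seed set by
overlaps has the optimal query exponent, provided a scan comes first in one of the three
phases.

\medskip\noindent
{\bf Limitations.} The phase diagram is not complete. Our lower bound stops at
$mk^\kappa$ queries, where the members of $C$ met by chance begin to outnumber those
reached from the seeds. As a result we do not prove that Corollary~\ref{cor}(c) is sharp
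for $3\le\kappa<4$, although we expect it to be. We do not know whether the scan can be
replaced by a polynomial-time step. Finally, the model has one cluster in an unstructured
background, and its parameters are known to the algorithm.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}

Throughout this appendix, $K$ denotes a constant that depends only on the fixed
parameters and may change from line to line. Decreasing $\varepsilon$ strengthens the
theorem, so we take it small enough that the query budget exceeds $mn^{\varepsilon}$. Put
\[
N=\lfloor n^{-\varepsilon/2}mk^{\min\{E(\tau),\kappa\}}\rfloor,\qquad
h=\lceil mn^\varepsilon\rceil .
\]

\subsection{A stronger oracle}

Consider an infinite sequence of independent Galton--Watson trees with Poisson$(d)$
offspring. We call their elements \emph{nodes}, to distinguish them from the vertices of
$G$. The nodes carry independent hidden \emph{marks}, as follows.
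\begin{itemize}
\item A node that is not a root is marked \emph{copy}, \emph{enter} or \emph{exit}, with
probabilities $\lambda$, $(1-\lambda)/k$ and $(1-\lambda)(1-1/k)$.
\item The first $m$ roots are marked enter. Each other root is marked enter with
probability $1/k$, and exit otherwise.
\end{itemize}
Put $X_x=1$ if the first node not marked copy, going upward from $x$ and including $x$,
is marked enter. Put $X_x=0$ otherwise. Given the marks and $C$, each node has an
independent \emph{name}, which is uniform on $C$ if $X_x=1$ and uniform on
$V\setminus C$ if $X_x=0$.

A \emph{strategy} reveals distinct nodes $x_1,\dots,x_N$ adaptively. The nodes
$x_1,\dots,x_m$ are the first $m$ roots. Each later node is the next unused root or a
child of a revealed node. Revealing a node shows its name and its number of children.

A strategy can simulate the algorithm. The names of the first $m$ roots serve as seeds.
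To answer a new query to a vertex $v$ that has already appeared, reveal all children of
the first node named $v$. Their names form a Poisson process with intensity
$\pi(v,\cdot)$. Discard those names that were queried earlier, and add the edges to $v$
that those earlier queries showed. By symmetry, we may assume that a query to a vertex
that has not appeared goes to a uniformly random such vertex. This is produced by
revealing roots until a new name appears.

If the algorithm outputs at least $h$ vertices, let it also query a random $h$-subset of
them. The simulation reveals $o(N)$ nodes in expectation, so with high probability it
finishes within $N$ steps. We pad it to exactly $N$ steps and fix its randomness. It now
suffices to prove the following.
\begin{quote}
$(*)$ If $O$ is a set of at most $h$ revealed nodes chosen by a deterministic strategy,
then $\PP(\sum_{x\in O}X_x\ge h/3)=o(1)$.
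\end{quote}

\subsection{Parameters and the likelihood ratio}

Put $\varepsilon'=\gamma\varepsilon/4$, decreasing $\varepsilon$ if needed so that $R>m$
below when $\tau>\kappa-1$. Define
\[
R=m\max\big\{1,\ n^{-\varepsilon'}k^{(\tau-\kappa+1)/\max\{1,\kappa-2\}}\big\},\qquad
M=\sqrt{sR},
\]
\[
J=\lceil R\log^3n\rceil,\qquad \Lambda=e^{R\log^2n},\qquad q=m\lceil\log^5n\rceil .
\]
Here $M$ will bound the number of revealed members of $C$. We have
$R\le sn^{-\Omega(1)}$, so $m+J=o(M)$ and $M=o(s)$. In all three phases,
\[
2\gamma E(\tau)=\tau+\frac{(\tau-\kappa+1)_+}{\max\{1,\kappa-2\}},
\]
and hence $M\ge n^{-\varepsilon'}mk^{\gamma E(\tau)}$. Since $N\le mk^\kappa$, it follows
that $N/k\le m^{1/\kappa}N^\gamma\le n^{-\varepsilon'}M$. In particular $N=o(n)$.

Fix $p>\kappa$ so close to $\kappa$ that
\begin{equation}\label{eq:p1}
q^{1/p}N^{1-1/p}=o(M),
\end{equation}
and that, in the case $R>m$,
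\begin{equation}\label{eq:p2}
\frac{k^p}{n}\,m\,(R/m)^{\max\{1,p-2\}}\le n^{-\varepsilon'/2}.
\end{equation}
The latter is possible because $mk^\kappa/n=k^{\kappa-1-\tau+o(1)}$. Since
$d\lambda^p<1$, we can also fix $\theta>1$ with $d\theta\lambda^p<1$.

Let $\PP_0$ be the law under which the names are uniform on $V$ and independent of
everything else. Put
\[
\xi_x=\frac{kX_x-1}{\sqrt{k-1}},\qquad Y_x=X_x+\frac1k,\qquad
M_t=\sum_{i\le t}Y_{x_i},
\]
so that $|\xi_x\xi_w|\le2kY_xY_w$.

Consider step $t$, and write $x=x_t$. Let $\mathcal D$ consist of the first node with
each name seen so far. Under $\PP_0$, the node $x$ repeats the name of a given
$w\in\mathcal D$ with probability $1/n$. Under $\PP$, given the marks, it does so with
probability $(1+\xi_x\xi_w)/n$. Under both laws a new name is uniform among the unused
ones. Thus the likelihood ratio given the marks is $L_t=\ell_1\cdots\ell_t$, where
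\[
\ell_t-1=
\begin{cases}
\xi_x\xi_w & \text{if $x$ repeats the name of $w\in\mathcal D$},\\
-\frac1{n-|\mathcal D|}\sum_{w\in\mathcal D}\xi_x\xi_w & \text{if the name is new}.
\end{cases}
\]
We have $0\le\ell_t\le k$ whenever $L_{t-1}>0$. Since $|\mathcal D|\le n/2$, Jensen's
inequality shows that for any $g\ge1$ and any finite measure $\mu$ on the marks,
\begin{equation}\label{eq:step}
\EE_{\rm name}\,|\mu(\ell_t-1)|^g\le\frac2n\sum_{w\in\mathcal D}\big(2k\,\mu(Y_xY_w)\big)^g .
\end{equation}
Here $\mu(f)=\int f\,d\mu$, and $\EE_{\rm name}$ averages over a uniform name for $x$.

We truncate to the events
$\mathcal A_t=\{M_t\le M\text{ and }L_1,\dots,L_t\le\Lambda\}$.

\begin{lemma}\label{lem:L}
$\PP(\text{there is a $t$ with }M_t\le M\text{ and }L_t>\Lambda)=o(1)$.
\end{lemma}

\begin{proof}
Condition on the marks. Let $\sigma$ be the first $t$ such that $L_t>\Lambda$, or $t=N$,
or $M_{t+1}>M$. This is a stopping time. On $[0,k]$ we have
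$\ell\log\ell-\ell+1\le(1+\log k)|\ell-1|$. By \eqref{eq:step} for a point mass, a step
$t\le\sigma$ therefore adds at most $(1+\log k)\,4MY_{x_t}/s$ to the conditional
expectation of $\log L$. Summing gives $\EE\log L_\sigma\le4R(1+\log k)$. The negative
part of $\log L_\sigma$ has expectation at most $\EE L_\sigma^{-1}\le1$. Markov's
inequality now gives $\PP(L_\sigma>\Lambda)=O(1/\log n)$.
\end{proof}

\subsection{The potential}

We add two kinds of auxiliary objects, independent of everything else. For each $t\le N$
there is a \emph{spare} Galton--Watson tree $\mathcal V_t$, marked as above. Its root
enters with probability $1$ if $t\le m$, and with probability $1/k$ otherwise. It stands
in for the subtree of the node $x_t$, which has not been chosen yet. There is also an
isolated \emph{dummy} root $\hat x_t$ that enters with probability $1/k$. It represents
the summand $1/k$ of $Y_{x_t}$.

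Let $\mathcal T_t$ be the forest made of the trees that contain $x_1,\dots,x_t$,
including their unrevealed nodes, together with $\mathcal V_{t+1},\dots,\mathcal V_N$ and
all the dummies. A \emph{pattern} in $\mathcal T_t$ is a finite set $W$ of nodes, each
designated either as a copy or as an entry, with two properties:
\begin{itemize}
\item the parent of every copy is in $W$;
\item every entry is one of $x_1,\dots,x_t$, or a spare root, or a dummy.
\end{itemize}
Let $[W]$ be the event that the marks agree with these designations. On $[W]$ we have
$X_x=1$ for all $x\in W$. The \emph{chain} of $x\in W$ is the path from $x$ up to the
first entry. A family of nodes of $W$ \emph{generates} $W$ if $W$ is the union of their
chains.

With the forest and the names fixed, define measures on the marks by
\[
u_{j,t}(f)=\EE_{\rm marks}\Big[f\,\one_{\mathcal A_t}L_t
\prod_{i\le t}\Big(1-\frac{(m+j)Y_{x_i}}M\Big)\Big]\quad(0\le j<J),\qquad
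u_{J,t}(f)=\Lambda\,\EE_{\rm marks}f .
\]
We write $u_{j,t}(W)$ for the measure of $[W]$. On $\mathcal A_t$ we have $M_t\le M$, and
also $m+J=o(M)$. Hence
\begin{equation}\label{eq:levels}
u_{j,t}\le e^2u_{j+1,t}\quad(0\le j<J),\qquad
u_{0,t}(f)\ge e^{-2m}\EE_{\rm marks}[f\one_{\mathcal A_t}L_t]\quad(f\ge0).
\end{equation}

We will often use the following observation. Let $x$ be a revealed node or a dummy. The
event $[W]\cap\{X_x=1\}$ is a disjoint union of events $[W']$, where $W'$ is obtained
from $W$ by adding the chain of $x$. For each $i$, at most two of these $W'$ have
$|W'|-|W|=i$, because the added path either runs into $W$ or ends at a new entry.
Applying this to $l$ such nodes in turn, and then using H\"older's inequality, gives
\begin{equation}\label{eq:holder}
u_{j,t}\big([W]\cap\{X_{y_1}=\dots=X_{y_l}=1\}\big)^p\le
K^l\sum_{W'}\theta^{|W'|-|W|}\,u_{j,t}(W')^p .
\end{equation}
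The sum is over the patterns obtained from $W$ by adding chains for $y_1,\dots,y_l$.

A pair of distinct nodes is \emph{open at time $t$} unless both of its nodes lie in
$\{x_i,\hat x_i:i\le t\}$. A \emph{term at time $t$} is a triple $(\mathbf y,\Pi,W)$ in
$\mathcal T_t$, in which $\mathbf y$ is a $q$-tuple of nodes, $\Pi$ is a set of at most
$J$ open pairs, and $W$ is a pattern generated by the nodes occurring in $\mathbf y$ and
$\Pi$. The potential is
\[
\Phi_t=\sum_{(\mathbf y,\Pi,W)}c_{|\Pi|}\,\theta^{|W|}\,u_{|\Pi|,t}(W)^p .
\]
The coefficients are $c_0=1$ and $c_{j+1}=\epsilon_jc_j$, where, for a large constant
$K_0$,
\[
\epsilon_j=K_0\frac{k^p}n\Big(1+\one[p>2]\Big(\frac R{m+j}\Big)^{p-2}\Big).
\]

\begin{lemma}\label{lem:mono}
$\EE_0\Phi_t\le\EE_0\Phi_{t-1}$ for $1\le t\le N$.
\end{lemma}

\begin{proof}
Write $x=x_t$. Let $\Phi_t^-$ be the sum defined like $\Phi_t$, with patterns in
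$\mathcal T_t$, but with the pairs that are open at time $t-1$ and the measures
$u_{j,t-1}$. We compare both potentials with $\Phi_t^-$.

\emph{Step 1: choosing the node.} A term of $\Phi_t^-$ in which $x$ is not an entry is
also a term of $\Phi_{t-1}$. It has the same value there and does not meet
$\mathcal V_t$.

Now consider the terms in which $x$ is an entry. Given the history, the subtree rooted at
$x$ and the tree $\mathcal V_t$ are independent Galton--Watson trees, independent of the
rest of the forest. Exchanging their shapes therefore preserves $\PP_0$. This exchange
maps the terms under consideration injectively to terms of $\Phi_{t-1}$ that meet
$\mathcal V_t$. Under $u_{j,t-1}$, the marks of both subtrees are independent of all
other marks and have their prior laws. The root of $\mathcal V_t$ enters with probability
at least that of $x$. So the value of a term does not decrease under the map. Adding the
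two kinds of terms gives $\EE_0\Phi_t^-\le\EE_0\Phi_{t-1}$.

\emph{Step 2: revealing the name.} Condition on the forest and the earlier names. Fix a
term $(\mathbf y,\Pi,W)$ of $\Phi_t$, and let $j=|\Pi|$. If $j=J$, its value is the same
in $\Phi_t^-$. So let $j<J$, and put $\beta=m+j$. Let $\mu$ be the restriction of
$u_{j,t-1}$ to $[W]\cap\{M_t\le M\}$, and put
\[
U=\mu\Big(1-\frac{\beta Y_x}M\Big),\qquad
\Delta=\mu\Big(\Big(1-\frac{\beta Y_x}M\Big)(\ell_t-1)\Big),\qquad v_w=\mu(Y_xY_w).
\]
Then $0\le u_{j,t}(W)\le U+\Delta$ and $\EE_{\rm name}\Delta=0$. We use the elementary
inequality
\[
(U+\Delta)^p\le U^p+pU^{p-1}\Delta+K|\Delta|^p+K\one[p>2]U^{p-2}\Delta^2 .
\]
Together with \eqref{eq:step}, it gives
\[
\EE_{\rm name}\,u_{j,t}(W)^p\le U^p+\frac{K_1}n\sum_{w\in\mathcal D}
\Big((kv_w)^p+\one[p>2]\,U^{p-2}(kv_w)^2\Big)
\]
for a constant $K_1$.

Suppose that $p>2$, and put $\varphi=\beta/(K_1R)$. Considering the cases
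$kv\le\varphi U$ and $kv>\varphi U$ separately shows that
\[
U^{p-2}(kv)^2\le\varphi\,U^{p-1}kv+\varphi^{2-p}(kv)^p .
\]
The truncation gives $\sum_wv_w\le M\mu(Y_x)$. Since $M^2=sR$, the part that is linear in
the $v_w$ contributes at most
\[
K_1\varphi\,\frac Ms\,U^{p-1}\mu(Y_x)=\frac\beta M\,U^{p-1}\mu(Y_x).
\]
The damping pays for this exactly, because
\[
U^p+\frac\beta MU^{p-1}\mu(Y_x)=U^{p-1}\mu(1)\le u_{j,t-1}(W)^p .
\]
So for every $p>1$,
\begin{equation}\label{eq:twopoint}
\EE_{\rm name}\,u_{j,t}(W)^p\le u_{j,t-1}(W)^p+\frac{K\epsilon_j}{K_0}
\sum_{w\in\mathcal D}v_w^p .
\end{equation}

Under $u_{j,t-1}$ the dummy marks are independent of all other marks, and $[W]$ can only
force a dummy to enter. Hence, for $w=x_i$,
\[
v_w\le\sum_{x'\in\{x_t,\hat x_t\}}\ \sum_{w'\in\{x_i,\hat x_i\}}
u_{j,t-1}\big([W]\cap\{X_{x'}=X_{w'}=1\}\big).
\]
Each pair $e=\{x',w'\}$ here is open at time $t-1$ and not at time $t$. By
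\eqref{eq:levels} and \eqref{eq:holder}, if $K_0$ is large, the last summand in
\eqref{eq:twopoint} is at most
\[
\epsilon_j\sum_e\sum_{W'}\theta^{|W'|-|W|}\,u_{j+1,t-1}(W')^p .
\]
After multiplication by $c_j\theta^{|W|}$, this is the total value in $\Phi_t^-$ of the
terms $(\mathbf y,\Pi\cup\{e\},W')$.

These terms do not occur in $\Phi_t$. Moreover, each of them is charged only once. Indeed,
$e$ is its only pair that closes at time $t$, and $W$ is the union of the chains in $W'$
of the nodes of $\mathbf y$ and $\Pi$. Summing over the terms of $\Phi_t$ gives
$\EE_{\rm name}\Phi_t\le\Phi_t^-$.
\end{proof}

\begin{lemma}\label{lem:init}
$\EE_0\Phi_0\le(Kq)^q$.
\end{lemma}

\begin{proof}
The only possible entries in $\mathcal T_0$ are roots. So a tuple of nodes generates
exactly one pattern $W$, namely its closure under taking ancestors. Let $\Sigma_l$ be the
expected sum of $\theta^{|W|}\PP([W])^p$ over all $l$-tuples of nodes.

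Put $\vartheta=\theta\lambda^p$. Consider a single tree, and omit the weight of its root.
Let $g_i(\omega)$ be the exponential generating function of the corresponding expected
sums over nonempty tuples of nodes of depth less than $i$. Since the offspring law is
Poisson,
\[
g_0=0,\qquad g_{i+1}=e^{\omega+d\vartheta g_i}-1 .
\]
Because $d\vartheta<1$, there are constants $\omega>0$ and $\bar g\le1$ with
$e^{\omega+d\vartheta\bar g}-1\le\bar g$. By induction, $g_i(\omega)\le\bar g$ for all
$i$. The trees of $\mathcal T_0$ are independent and $Nk^{-p}\le m$, so
\[
\sum_l\Sigma_l\frac{\omega^l}{l!}\le(1+\theta)^m(1+\theta k^{-p})^{2N}\le e^{Km}.
\]
A set of $j$ pairs can be ordered in $j!$ ways. The terms with $|\Pi|=j$ therefore
contribute at most
\[
c_j\Lambda^{p\one[j=J]}\frac{\Sigma_{q+2j}}{j!}\le
e^{Km}(Kq)^q\cdot c_j(Kj)^j\Lambda^{p\one[j=J]} .
\]
It remains to show that the last factor, summed over $j\le J$, is at most $e^q$.

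If $R=m$, we use only that $\epsilon_j\le n^K$. The sum is then at most
$n^{KJ}\Lambda^p\le\exp(Km\log^4n)\le e^q$.

If $R>m$, we have $c_j(Kj)^j\le\prod_{i<j}K'(i+1)\epsilon_i$ for another constant $K'$.
For $p>2$ and $i<J$,
\[
(i+1)\Big(\frac R{m+i}\Big)^{p-2}\le R^{p-2}(m+i)^{3-p}\le\max\{m(R/m)^{p-2},\,2J\},
\]
where the first bound applies if $p\ge3$ and the second if $p<3$. By \eqref{eq:p2}, each
factor $K'(i+1)\epsilon_i$ is therefore at most $1/2$. Since also $2^{-J}\Lambda^p\le1$,
the sum is at most $3$.
\end{proof}

\subsection{Proof of $(*)$}

Fix $t$. Let $O$ be a set of at most $l$ nodes among $x_1,\dots,x_t$, determined by the
first $t$ steps. For $\mathbf y\in O^q$, write $X_{\mathbf y}=\prod_iX_{y_i}$. Applying
\eqref{eq:holder} with $W=\emptyset$, and keeping only the terms of $\Phi_t$ with
$\Pi=\emptyset$, we get
\[
\sum_{\mathbf y\in O^q}u_{0,t}(X_{\mathbf y})^p\le K^q\Phi_t .
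\]
We now change measure and use \eqref{eq:levels}, H\"older's inequality, and
Lemmas~\ref{lem:mono} and~\ref{lem:init}:
\[
\EE\Big[\one_{\mathcal A_t}\Big(\sum_{x\in O}X_x\Big)^q\Big]
\le e^{2m}\,\EE_0\sum_{\mathbf y\in O^q}u_{0,t}(X_{\mathbf y})
\le e^{2m}\,l^{q(1-1/p)}(K^q\EE_0\Phi_t)^{1/p}
\le\big(Kq^{1/p}l^{1-1/p}\big)^q .
\]
By Markov's inequality,
\begin{equation}\label{eq:tail}
\PP\Big(\mathcal A_t\text{ and }\sum_{x\in O}X_x\ge Kq^{1/p}l^{1-1/p}\Big)\le e^{-q}.
\end{equation}

Suppose that $\mathcal A_N$ fails. Then either the event of Lemma~\ref{lem:L} occurs, or
there is a $t$ such that $\mathcal A_t$ holds and $M_{t+1}>M$. In the second case
$\sum_{i\le t}X_{x_i}\ge M-2-N/k\ge M/2$. By \eqref{eq:p1}, and \eqref{eq:tail} applied to
all revealed nodes, this has probability at most $Ne^{-q}=o(1)$. Hence
$\PP(\mathcal A_N)=1-o(1)$.

Finally, apply \eqref{eq:tail} with $t=N$ and $l=h$. Since $q^{1/p}h^{1-1/p}=o(h)$, this
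proves $(*)$, and with it Theorem~\ref{thm:lower}.\qed

\section{Proofs of Theorems~\ref{thm:semi} and~\ref{thm:unsup}}

We condition on $C$. The symbol $\lesssim$ hides a factor $\log^{O(1)}n$, and ``whp''
means with probability $1-o(1)$. The color classes are independent. The graph $G_0$
follows the same model as $G$, with parameters $(a_0,b_0)=(1-T\eta)(a,b)$. All radii are
$O(\log n)$, so $a_0^r=(1-o(1))a^r$.

The kernel $\pi/d$ moves to a uniform vertex of the same block with probability
$\lambda$, and to a uniform vertex of $V$ otherwise. Counting walks therefore gives
\begin{equation}\label{eq:first}
\EE|S_r(v)\cap C|\le a^r\one[v\in C]+d^r/k,\qquad \EE|S_r(v)|\le d^r .
\end{equation}

Given $G_0$ and the colors already used, a sample from $B$ is a Poisson process. Its
intensity is constant on $C$ and constant on $V\setminus C$. Its total mass is
$\eta d|B|/2$, and its mass on $C$ is $\mu=\frac\eta2(a|B\cap C|+b|B|/k)$. So for
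$|B|=z$ we have $|B\cap C|\lesssim\mu\le z$, and the intensity is at most $z/s$ on $C$
and at most $z/n$ elsewhere.

\subsection{Lemmas on spheres}

\begin{lemma}\label{lem:growth}
With probability $1-n^{-\omega(1)}$, for all $v$ and all $r'\le r=O(\log n)$,
\[
|S_r(v)|\lesssim d^r,\qquad
|S_r(v)\cap C|\lesssim a^{r-r'}\big(1+|S_{r'}(v)\cap C|\big)+d^r/k .
\]
In particular, $|S_r(v)\cap C|\lesssim a^r+d^r/k$.
\end{lemma}

\begin{proof}
Given the earlier spheres, $|S_{i+1}|$ and $|S_{i+1}\cap C|$ are sums of independent
indicators. Their means are at most $d|S_i|$ and $a|S_i\cap C|+b|S_i|/k$. By Bernstein's
inequality, such a sum is at most $1+1/\log n$ times its mean, plus $\log^3n$, except
with probability $n^{-\omega(1)}$. Iterate this bound.
\end{proof}

\begin{lemma}\label{lem:mult}
Suppose that, given $G_0$, the list $P$ is a Poisson process or an i.i.d.\ sample, with
intensity $\lesssim z/s$ on $C$ and $\lesssim z'/n$ elsewhere. If $z(a^r+d^r/k)\lesssim s$
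and $z'd^r\lesssim n$, then whp every vertex lies in $\lesssim1$ of the spheres $S_r(g)$,
$g\in P$.
\end{lemma}

\begin{proof}
The number of these spheres that contain $w$ is the number of points of $P$ in $S_r(w)$.
By Lemma~\ref{lem:growth} its mean is $\lesssim1$. Apply a Chernoff bound and a union
bound.
\end{proof}

Define the \emph{excess} of a sphere by
\[
A_r(v)=|S_r(v)\cap C|-\frac{|S_r(v)\setminus C|}{k-1}.
\]
Call a radius $r\ge\rho$ \emph{regular} if
\[
d^r\le n^{1-10\delta},\qquad a^r\le sn^{-10\delta},\qquad (d/a^2)^r\le kn^{-10\delta}.
\]
Since $\delta$ is small, we may assume that $k\ge n^{10\delta}$ and that $\rho$ is
regular.

\begin{lemma}\label{lem:excess}
There is a constant $c_*>0$ such that, for each regular $r$, the following hold whp.
\begin{enumerate}
\item[(i)] The average of $A_r$ over $C$ is at least $a^r/2$, and the average of $A_r^2$
over $C$ is $\lesssim a^{2r}$.
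\item[(ii)] The average of $A_r^2$ over $V\setminus C$ is $\lesssim n^{-10\delta}a^{2r}$.
\item[(iii)] At least $c_*s$ vertices of $C$ have both $A_r\ge a^r/4$ and
$A_\rho\ge a^\rho/4$.
\item[(iv)] At least $(\zeta-o(1))s$ vertices of $C$ have $A_r\ge a^r/\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $v$. Let $\iota_i$ and $o_i$ be the fractions of $C$ and of $V\setminus C$ that lie in
$S_i(v)$, so that $A_i=s(\iota_i-o_i)$. Given $S_0,\dots,S_i$, each unreached vertex joins
$S_{i+1}$ independently. It does so with probability $1-e^{-\phi_1}$ if it is in $C$, and
with probability $1-e^{-\phi_0}$ otherwise, where
\[
\phi_1=b_0|S_i|/n+a_0\iota_i,\qquad \phi_0=b_0|S_i|/n+a_0o_i .
\]
Therefore
\[
\EE[A_{i+1}\mid S_0,\dots,S_i]=s\Big(1-\sum_{j\le i}\iota_j\Big)(e^{-\phi_0}-e^{-\phi_1})
-(1-e^{-\phi_0})\sum_{j\le i}A_j .
\]
We have $s(\phi_1-\phi_0)=a_0A_i$. By Lemma~\ref{lem:growth} and regularity, all of
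$\iota_j,o_j,\phi_0,\phi_1$ are $\lesssim n^{-10\delta}$ up to radius $r$, outside an
event of probability $n^{-\omega(1)}$. That event is negligible below, since
$|A_i|\le n$. Off that event, the conditional mean differs from $a_0A_i$ by
$\lesssim n^{-10\delta}\sum_{j\le i}|A_j|$. By \eqref{eq:first}, the conditional variance
has expectation $O(a^i\one[v\in C]+d^i/k)$.

Put $Z_i=A_i/a_0^i$. Regularity gives $d^i/(ka^{2i})\le n^{-10\delta}$ for $i\le r$, so
\[
\|Z_{i+1}-Z_i\|_2\le n^{-9\delta}\max_{j\le i}\|Z_j\|_2
+O\big(a^{-i/2}\one[v\in C]+n^{-5\delta}\big).
\]
If $v\notin C$, then $|Z_0|=1/(k-1)$, and summing gives $\|Z_r\|_2\lesssim n^{-5\delta}$.
If $v\in C$, summing gives $\|Z_r\|_2=O(1)$, and also
$\|Z_r-Z_t\|_2\le O(a^{-t/2})+o(1)$ for each fixed $t$. Markov's inequality now gives
(ii) and the second half of (i).

For fixed $t$, the depth-$t$ neighborhoods of two vertices of $C$ converge to independent
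branching processes. So the empirical law of $Z_t$ over $C$ converges in probability,
together with its mean, to the law of the $t$-th generation size of a Poisson$(a)$
process divided by $a^t$. Now let $t\to\infty$. The empirical law of
$(A_r/a^r,A_\rho/a^\rho)$ converges, together with its mean, to the law of
$(Z_\infty,Z_\infty)$, where $Z_\infty$ is the martingale limit of that process. By
\cite{KS}, we have $\EE Z_\infty=1$ and $\PP(Z_\infty>0)=\zeta$. The remaining claims
follow.
\end{proof}

We will apply Lemma~\ref{lem:excess} to a bounded number of deterministic radii, namely
$r_0$, $r_*$ and the regular multiples of $\rho$.

\begin{lemma}\label{lem:seeds}
Suppose that $r$ is regular, $d^r/k\le a^r$ and $ma^r\le s$. With good probability, the
set $B=S_r(\text{seeds})$ satisfies $|B|\lesssim md^r$ and
$ma^r\lesssim|B\cap C|\lesssim ma^r$.
\end{lemma}

\begin{proof}
The upper bounds follow from Lemma~\ref{lem:growth}. By Lemma~\ref{lem:excess}(iv), with
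good probability at least $\lceil m/\log n\rceil$ seeds have $A_r\ge a^r/\log n$. By
Lemma~\ref{lem:mult}, their spheres cover each vertex $\lesssim1$ times.
\end{proof}

\subsection{One round of growth}

Call $B$ a \emph{base} if $|B\cap C|\ge\max\{n^{-\delta}|B|,\,n^{\gamma\delta/2}\}$.

\begin{lemma}\label{lem:round}
Let $B$ be a base of size $z$. Suppose that the radius $r$ chosen in
Algorithm~\ref{alg:grow} is regular, and that $y=d^r$ satisfies $zy\le n$ and
$zy^\gamma\le s$. Then the round takes time $\lesssim zy$, and whp the following hold.
\begin{enumerate}
\item[(i)] $|\Gamma\cap C|\gtrsim|B\cap C|$ and
$|\Gamma\setminus C|\le n^{-\delta}|\Gamma|$.
\item[(ii)] The new set $B'$ is a base, with
$|B'\cap C|\gtrsim n^{\gamma\delta}|B\cap C|$ and $|B'|\lesssim n^\delta z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each sample has $\lesssim z$ points, and its mass on $C$ is $\mu\gtrsim n^{-\delta}z$.
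The time bound follows from Lemma~\ref{lem:growth}, and Lemma~\ref{lem:mult} gives
$f\lesssim1$.

Put $A=\sum_{g\in P}A_r(g)$. By Lemma~\ref{lem:excess}(i), the points of $P$ in $C$
contribute a sum with mean between $\mu a^r/2$ and $\lesssim\mu a^r$, and with standard
deviation $\lesssim\sqrt\mu\,a^r$. By Lemma~\ref{lem:excess}(ii), the other points
contribute $\lesssim n^{-5\delta}za^r$ in absolute value. So whp
$\mu a^r\lesssim A\lesssim\mu a^r$.

Now condition on $P$ and $P'$. Put $\xi_u=(k\one[u\in C]-1)/\sqrt{k-1}$. Then
$\pi(u,w)-d/n=a\xi_u\xi_w/n$, and hence
\[
\EE\,\mathrm{sc}(x)=\eta a\,\frac{k-1}n\,A_r(x)\,A .
\]
Since $f\lesssim1$, Lemma~\ref{lem:growth} gives
\[
\operatorname{Var}\mathrm{sc}(x)\lesssim\frac{zy^2}n+\frac{z(a^r+y/k)^2}s
\lesssim\frac{zy^2}n+\frac{za^{2r}}s .
\]
Let $\Theta=n^{-2\delta}za^{2r}/s$ be the acceptance threshold. By \eqref{eq:test}, the
variance is $\lesssim n^{-6\delta}\Theta^2$. The mean is $\gtrsim n^\delta\Theta$ if
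$A_r(x)\ge a^r/4$, and it is $\lesssim n^{-\delta}\Theta$ if
$|A_r(x)|\le n^{-3\delta}a^r$. In either case Chebyshev's inequality bounds the
probability of the wrong decision by $\lesssim n^{-6\delta}$.

By Lemma~\ref{lem:excess}(ii), the expected number of points of $P'$ outside $C$ with
$|A_r|>n^{-3\delta}a^r$ is $\lesssim n^{-4\delta}z$. So whp
$|\Gamma\setminus C|\le n^{-2\delta}\mu$. Also, whp $\Gamma$ contains $\Omega(\mu)$ points
with the property in Lemma~\ref{lem:excess}(iii), and $|\Gamma|=O(\mu)$. By
Lemma~\ref{lem:mult} at radius $0$, no vertex is repeated more than $\lesssim1$ times.
This gives (i). The same lemma at radius $\rho$ gives $|B'\cap C|\gtrsim\mu a^\rho$,
while $|B'|\lesssim\mu d^\rho$. Since $d^\rho\asymp n^\delta$ and
$a^\rho\asymp n^{\gamma\delta}$, this gives (ii).
\end{proof}

\subsection{The last step}

\begin{lemma}\label{lem:finish}
If $B$ is a base with $sn^{-\nu}\le|B|\le s$, then whp the last two lines of
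Algorithm~\ref{alg:grow} recover $C$, in time $sn^{O(\nu)}$.
\end{lemma}

\begin{proof}
The sample has intensity between $n^{-2\nu}$ and $1$ on $C$, and at most $1/k$ elsewhere.
The expected number of paths of length at most $2h$ that start in $P$ is $O(sd^{2h})$,
which gives the time bound.

A walk that visits $V\setminus C$ can end in $C$ only if its last uniform jump lands in
$C$, and this has probability $1/k$. So the expected number of paths of length at most
$2h$ that join two points of $P$ and are not contained in $C$ is $O(sd^{2h}/k)$. For
small $\nu$, these paths contain $o(s)$ vertices in total.

Now fix $v\in C$. Since $a^{2h}\le sn^{-\Omega(1)}$, the depth-$h$ neighborhood of $v$ in
$G_0[C]$ agrees whp with a Poisson$(a_0)$ tree. Call a branch at $v$ \emph{large} if it
has at least $a^h/\log n$ vertices at depth $h$. A large branch meets $P$ whp, because
$a^h\ge n^{3\nu}$. So if $v$ has two large branches, it is whp in the output.

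For fixed $t$, the depth-$t$ neighborhood of $v$ in $G[C]$ is whp a tree whose edges all
have color $0$. If moreover $v$ is in the $2$-core, then two of its branches reach depth
$t$. The probability that some branch reaches depth $t$ without being large tends to zero
as $n\to\infty$ and then $t\to\infty$, by the martingale limit used in
Lemma~\ref{lem:excess}. So the expected number of missed vertices of the $2$-core is
$o(s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:semi}(a)}

\begin{proof}
By Lemma~\ref{lem:seeds}, with good probability $S_\rho(\text{seeds})$ is a base of size
between $m$ and $mn^{2\delta}$. We check the hypotheses of Lemma~\ref{lem:round} in every
round.

Write $z=s/k^\sigma$, so that $\Omega(\nu)\le\sigma\le\tau+o(1)$. The least solution of
the first inequality in \eqref{eq:test} is $y=k^{\sigma/2\gamma}n^{O(\delta)}$. If
$\sigma\le\kappa-1-\Omega(\nu)$, it also satisfies the second inequality. If $\kappa>2$,
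the second inequality holds from $y=k^{(\sigma-1)/(4\gamma-2)}n^{O(\delta)}$ onward. In
both cases the algorithm chooses $y=k^{F(\sigma)}n^{O(\delta)}$.

The function $F(\sigma)-\sigma$ is convex and vanishes at $0$. Hence
\[
zy=sk^{F(\sigma)-\sigma}n^{O(\delta)}\le n^{O(\delta)}\max\{s,mk^{F(\tau)}\}
\le n^{1-\Omega(1)} .
\]
The last step uses $F(\tau)<\tau+1$, which is automatic when $\tau\le\kappa-1$.

If $\sigma\le\kappa-1$, then $zy^\gamma\le\sqrt{zs}\,n^{O(\delta)}$ and
$(d/a^2)^r\le y^{1-\gamma}\le\sqrt k\,n^{O(\delta)}$. If $\sigma>\kappa-1$, then
$\kappa>2$, so $d/a^2<1$ and $z\le s/k$. In that case
\[
(zy^\gamma)^4=zy^{4\gamma-2}\cdot z\cdot(zy)^2\le n^{O(\delta)}s^4(zy/n)^2 .
\]
Since $\delta\ll\nu$, in both cases $r$ is regular and $zy^\gamma\le s$.

By Lemma~\ref{lem:round}, the first round enlarges the seed set in time
$mk^{F(\tau)}n^{O(\delta)}$. The loop ends after $O(1/\delta)$ rounds, each of which uses
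three colors, so a constant $T$ suffices. It ends with a base to which
Lemma~\ref{lem:finish} applies.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:semi}(b) and~\ref{thm:unsup}}

\begin{proof}
Write $z=z_*$, $r=r_*$ and $y=d^r\asymp k^{\kappa/2}n^{-\nu}$. In both theorems
$z\ge n^{2\nu}$. The definitions give
\begin{equation}\label{eq:scan}
\frac{zy^{2\gamma}}s\ge n^{\nu},\qquad \frac{y^{2-2\gamma}}k\le n^{-\nu/\kappa},\qquad
zy^\gamma\le sn^{-\Omega(1)},\qquad zy\le n^{1-\Omega(1)} .
\end{equation}
In particular, $r$ is regular and $y/k\le a^rn^{-\Omega(1)}$.

We claim that the input $P$ is a Poisson process whose mass on $C$ is within a
polylogarithmic factor of $z$, and whose total mass is $\lesssim z'$ for some
$z'\le kz$. In Theorem~\ref{thm:unsup} this holds with $z'=kz$, and then
\[
z'y\le sk^{2-\kappa/2}n^{O(\nu)} .
\]
In Theorem~\ref{thm:semi}(b), take $z'=md^{r_0}$. Since $\tau<2(\kappa-1)$,
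\[
\frac{z'}z\asymp\Big(\frac da\Big)^{r_0}\asymp\Big(\frac zm\Big)^{1/(\kappa-1)}
\le kn^{-\Omega(1)} .
\]
So $r_0$ is regular, and Lemma~\ref{lem:seeds} gives the claim with good probability. In
this case
\[
z'y\le mk^{\frac{\kappa\tau}{\kappa-1}-\frac\kappa2}n^{O(\nu)} .
\]
In both cases the scan makes $\lesssim z'y$ queries.

Condition on $P$. For $\Gamma\subset P$ with $|\Gamma|\le z$, let
$H(\Gamma)=|S_r(\Gamma)\cap C|$, and let $e(\Gamma)$ be the number of edges of the unused
color that $S_r(\Gamma)$ spans. This is a Poisson variable whose mean is
$\gtrsim H(\Gamma)^2/s$ and $\lesssim H(\Gamma)^2/s+z^2y^2/n$. A union bound over at most
$(n+1)^z$ sets shows that whp
\[
e(\Gamma)\lesssim\frac{H(\Gamma)^2}s+\frac{z^2y^2}n+z\qquad\text{for all such }\Gamma .
\]
By Lemma~\ref{lem:excess}(iii), and Lemma~\ref{lem:mult} applied to the points of $P$ in
$C$, some choice of $\Gamma$ has $H(\Gamma)\gtrsim za^r$. Whp this choice has
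$e(\Gamma)\gtrsim z^2a^{2r}/s$. By \eqref{eq:scan}, this exceeds $z^2y^2/n+z$ by a power
of $n$. Hence the maximizer $\Gamma$ also satisfies $H(\Gamma)\gtrsim za^r$.

By Lemma~\ref{lem:growth},
\[
za^r\lesssim\sum_{g\in\Gamma}\Big(a^{r-\rho}\big(1+|S_\rho(g)\cap C|\big)+\frac yk\Big).
\]
Since $y/k\le a^rn^{-\Omega(1)}$, it follows that
$\sum_{g\in\Gamma}|S_\rho(g)\cap C|\gtrsim za^\rho$. Lemma~\ref{lem:mult} applies to all
of $P$ at radius $\rho$, because $z'\le kz$. So $B=S_\rho(\Gamma)$ has
$|B\cap C|\gtrsim za^\rho$ and $|B|\lesssim zd^\rho$.

Thus $B$ is a base, of size $s/k^\sigma$ with $\sigma\le\kappa-1-\Omega(\nu)$. The proof
of Theorem~\ref{thm:semi}(a) now applies. The first round of Algorithm~\ref{alg:grow}
makes at most $zyn^{O(\nu)}\le z'yn^{O(\nu)}$ queries. All the remaining steps together
make at most $n^{O(\nu)}\max\{s,z'y\}$ queries.
\end{proof}

\end{document}
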